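# Iterating the Para-Gaussian Recursion to Infinite Depth: Exact Angle Asymptotics and Multiplicative Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**

Para-Gaussian distributions describe a neuron fed by $n$ independent copies of a random vector, up to an error of order $1/n^2$. We ask what happens when this step is repeated indefinitely with $n$ fixed. For the ReLU and every $n\ge5$, we prove that the angle between two inputs after $L$ layers is asymptotic to $\frac{q}{1-q}\cdot\frac{3\pi}{L}$, where $q+q^2+\dots+q^{n-1}=1$. The Gaussian constant $3\pi$ is therefore correct to every order in $1/n$, yet wrong for each $n$. For a leaky ReLU the Gaussian constant is exactly right. We also identify the limiting distribution, bound the error of the Gaussian prediction uniformly in depth, and transfer the angle asymptotics to sparse networks of polynomial width.

## 1 Introduction

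A deep ReLU network on initialisation makes different inputs look alike. In the Gaussian approximation, the angle between two inputs evolves by the arc-cosine map [CS09] and is asymptotic to $3\pi/L$ after $L$ layers [HDR19]. Nica and Ortmann [NO24] refined a single step of this evolution. They showed that a neuron fed by $n$ independent neurons is para-Gaussian, computed a $1/n$ correction to the angle, and proposed iterating the calculation over many layers.

However, the available results do not reach infinite depth at fixed $n$. The Edgeworth bounds of [Cel26, NO26] hold at fixed depth. Finite-width results on the angle concern fully connected networks. They give one-step expansions at large width [JN24], a diffusion limit when depth and width are proportional [LN24], and the $3\pi/L$ law for antipodal inputs when the depth is much smaller than the width [MP26].

In this article, we iterate the step of [NO24] exactly, keeping the corrections of all orders, and determine what they add up to. The results are stated in Section 2. Section 3 relates one input to a multiplicative cascade, and Section 4 computes the angle between two inputs. The appendix contains the remaining proofs.

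## 2 Iterated Para-Gaussian Distributions

Let $\varphi(x)=ax$ for $x\ge0$ and $\varphi(x)=bx$ for $x<0$, where $a^2+b^2=2$ and $-a\le b<a$. The calibrated ReLU is the case $b=0$. The letters $G,W$, with or without decorations, denote independent standard Gaussians, and $\xi$ is independent and uniform on $\{a,b\}$.

**Definition 1.** Let $I$ be finite, and let $z^0\in\mathbb R^I$ be a centred Gaussian vector with unit variances and correlations in $(-1,1)$. The ***iteration with fan-in $n$*** is

$$z^{\ell+1}_\alpha=\frac1{\sqrt n}\sum_{j=1}^nW_j\,\varphi(z^\ell_{\alpha,j}),\tag{1}$$

where the $z^\ell_{\cdot,j}$ are independent copies of $z^\ell$. We write $\mathcal T$ for this map on laws, $\mu_\ell$ for the law of $z^\ell$, and $K_\ell$ for its covariance. The diagonal of $K_\ell$ stays equal to $1$ (see Section 3), and we define $\theta_\ell\in[0,\pi]$ by $\cos\theta_\ell=K_\ell(1,2)$.

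This is the step in [NO24, Theorem 2]. That theorem treats the output neurons as independent again, which fails in a fully connected layer (see [LS19, NO26]). The iteration (1) is exact for a network wired as an $n$-ary tree. As in the diluted models of [DGZ87], it also describes wide networks in which each neuron reads only $n$ others.

We assume throughout that

$$n>n_c:=\exp\mathbb E\left[\xi^2W^2\log(\xi^2W^2)\right].\tag{2}$$

Since $\xi^2\le2$, we have $n_c\le e^{2-\gamma_{\rm Euler}}<4.15$, so every $n\ge5$ is allowed. Let $q$ be the smallest solution in $[0,1]$ of

$$q=\mathbb P(\xi=0)+\mathbb P(\xi\ne0)\,q^n.$$

It is the limiting probability that a deep neuron outputs zero. We also fix $\theta_*\in[\pi/2,\pi)$.

**Theorem 2.** *Uniformly in $\theta_0\in(0,\theta_*]$,*

$$\lim_{L\to\infty}\left(\frac1{\theta_{L+1}}-\frac1{\theta_L}\right)=\kappa:=\frac{(1-ab)(1-q^{n-1})}{3\pi}.\tag{3}$$

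*In particular, $L\theta_L\to3\pi/(1-ab)$ if $b\neq0$. For the ReLU,*

$$\lim_{L\to\infty}L\theta_L=3\pi\,\frac q{1-q},\qquad\text{where }q+q^2+\dots+q^{n-1}=1.\tag{4}$$

For comparison, the Gaussian prediction starts from $\theta^{\rm G}_0=\theta_0$ and evolves by

$$\cos\theta^{\rm G}_{\ell+1}=\cos\theta^{\rm G}_\ell+(1-ab)J(\theta^{\rm G}_\ell),\qquad J(\theta)=\frac{\sin\theta-\theta\cos\theta}\pi\sim\frac{\theta^3}{3\pi},$$

so that $L\theta_L^{\rm G}\to3\pi/(1-ab)$. When $b\ne0$, this constant is exact at every admissible fan-in. For the ReLU it is off by the factor $q/(1-q)=1+2^{1-n}(1+o(1))$, which is about $1.078$ for $n=5$ and $1.035$ for $n=6$. No expansion in powers of $1/n$ detects this factor.

The distribution itself does retain a $1/n$ correction at infinite depth.

**Theorem 3.** *Fix $K_0$ and let $V$ be the cascade limit of Lemma 7. As $L\to\infty$,*

$$\Big(z_1^L,\ \big(\sqrt2\,\kappa L\,(z^L_\alpha-z^L_1)\big)_{\alpha\ne1}\Big)\ \Longrightarrow\ \sqrt V\,\Big(G,\ (G_\alpha-G_1)_{\alpha\ne1}\Big).$$

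*The limit is para-Gaussian. If $K$ is its covariance and $c_4=\mathbb E\varphi(G)^4$, its characteristic function is*

$$e^{-\lambda^TK\lambda/2}\left(1+\frac{c_4-1}{8n}(\lambda^TK\lambda)^2+O(n^{-2})\right)\qquad\text{as }n\to\infty.$$

For the ReLU, the para-Gaussian kernel at infinite depth is thus $C=5\,K\otimes K$. The next result covers all ratios of depth to fan-in at once.

**Theorem 4.** *There are $B,n_1$, depending only on $\varphi$ and $\theta_*$, such that $|\theta_L/\theta_L^{\rm G}-1|\le B/n$ for all $n\ge n_1$, $L\ge0$ and $\theta_0\in(0,\theta_*]$.*

The order-one effects that fully connected networks show at $L\asymp n$ [HN20, LN24] therefore do not appear in $\theta_L$ when the neurons of a layer are independent.

Finally, consider a network of width $N$ whose layer $0$ consists of $N$ independent copies of $(z_1^0,z_2^0)$. Each later neuron chooses $n$ neurons of the previous layer, uniformly with replacement, and applies (1) with fresh weights. Let $\hat\theta_L$ be the angle between the two pre-activation vectors in $\mathbb R^N$ at layer $L$. Put

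$$A=\xi W/\sqrt n,\qquad m(r)=n\,\mathbb E|A|^r.$$

Then $m(2)=1$ and $m'(2)=\frac12\log(n_c/n)<0$, so $m(r)<1$ for $r$ slightly above $2$.

**Theorem 5.** *Fix $\theta_0\in(0,\pi)$ and $r\in(2,4)$ with $m(r)<1$. If $L\to\infty$ and $N/L^{4r/(r-2)}\to\infty$, then $L\hat\theta_L\to1/\kappa$ in probability. For $n\ge6$, width $N\ge L^9$ suffices.*

Below, $x_-=\max(-x,0)$, and a random vector $X$ is *symmetric* if $X\overset d=-X$. Constants implied by $\lesssim$ never depend on the layer or on $\theta_0$. Except in Appendix A.3, they may depend on $n$.

## 3 A Single Input: Connection to Multiplicative Cascades

The sign symmetry used in [HN20] lets us replace the non-linearity by an independent random slope. We set $\varphi'(0)=a$.

**Lemma 6.** *Let $X$ be symmetric and let $h$ be an odd measurable real function such that $X=0$ a.s. on $\{h(X)=0\}$. Then $W\varphi'(h(X))X\overset d=W\xi X$.*

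*Proof.* For an independent uniform sign $\sigma$, we have $(W,X)\overset d=(\sigma W,\sigma X)$. The left side therefore has the law of $W\varphi'(\sigma h(X))X$. Given $W$ and $X\neq0$, the slope is uniform on $\{a,b\}$. $\square$

Let $\mathcal S$ be the smoothing transform [DL83], which sends the law of $X$ to that of $\sum_{j\le n}A_jX_j$, all factors being independent. Place independent copies of $A$ on the edges of the $n$-ary tree, and let $T_v$ be their product from the root to $v$. Then $\mathcal S^k$ produces $\sum_{|v|=k}T_vX_v$. By Lemma 6, $\mathcal T=\mathcal S$ on symmetric laws on $\mathbb R$. Hence

$$z_1^k\overset d=\sqrt{V_k}\,G,\qquad V_k=\sum_{|v|=k}T_v^2.$$

The process $V_k$ is Mandelbrot's martingale, with mean $1$, and (2) is the non-degeneracy condition of [KP76].

We use two moment inequalities. For independent $x_j\ge0$ and $1\le t\le2$,

$$\mathbb E\Big(\sum x_j\Big)^t\le\sum\mathbb Ex_j^t+\Big(\sum\mathbb Ex_j\Big)^t.\tag{5}$$

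This follows from $(\sum x_j)^t\le\sum x_j^t+\sum_jx_j(\sum_{i\ne j}x_i)^{t-1}$ and Jensen's inequality. For iid $X_j$ and $t\ge2$, the Marcinkiewicz–Zygmund inequality gives

$$\Big\|\frac1n\sum_{j\le n}X_j-\mathbb EX_1\Big\|_t\le B_t\,n^{-1/2}\|X_1\|_t.\tag{6}$$

The next lemma is of a classical kind [KP76, Liu01]. We include a proof because we need uniformity in $k$.

**Lemma 7.**

*(i) If $r\in(2,4]$ and $m(r)<1$, then $\sup_k\|z_1^k\|_r<\infty$. The martingale $V_k$ converges a.s. and in $L^1$ to a limit $V$, and $\mathbb P(\xi^2V_k=0)\uparrow\mathbb P(\xi^2V=0)=q$.*

*(ii) There is $\delta>0$ with $\sup_k\mathbb E[|z_1^k|^{-\delta};z_1^k\ne0]<\infty$.*

*Proof.* (i) We have $V_{k+1}\overset d=\sum_jA_j^2V_k^{(j)}$ with independent copies $V_k^{(j)}$. By (5), $\mathbb EV_{k+1}^{r/2}\le m(r)\mathbb EV_k^{r/2}+1$. This gives the moment bound and the convergence, and $V\overset d=\sum_jA_j^2V^{(j)}$.

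The numbers $\mathbb P(V_k=0)$ are the iterates from $0$ of the strictly convex function $g(x)=(\mathbb P(\xi=0)+\mathbb P(\xi\ne0)x)^n$. They increase to its only fixed point below $1$, which is $q^n$. Since $\mathbb EV=1$, the fixed point $\mathbb P(V=0)$ also equals $q^n$. This proves (i). Convexity also gives $g'(q^n)=nq^{n-1}\mathbb P(A\ne0)<1$.

(ii) Put $F(x)=\sup_k\mathbb P(0<V_k\le x)$ and $H(x)=\mathbb E[F(x/A^2);A\ne0]$. The laws of $V_k$ and their atoms at zero converge, so $F(0+)=H(0+)=0$. For $x<1$, the recursion gives

$$F(x)\le nH(x)\,(q+H(x))^{n-1}.$$

Choose $\beta>nq^{n-1}$ with $\beta\,\mathbb P(A\ne0)<1$. Then choose $t>0$ so small that $\beta':=\beta\,\mathbb E[\max(1,|A|^{-2t});A\ne0]<1$. We have $F\le\beta H$ on some interval $(0,x_0]$.

For $h>0$, the finite number $F_h=\sup_{x>0}F(x)/(x^t+h)$ therefore satisfies $F_h\le\max(\beta'F_h,x_0^{-t})$. Thus $F_h\le x_0^{-t}$, and letting $h\to0$ gives $F(x)\le(x/x_0)^t$. Any $\delta<\min(2t,1)$ works. $\square$

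For each fixed $t\ge2$, (6) gives $\|V_{k+1}-1\|_t\le B_t'n^{-1/2}\|V_k\|_t$. By induction,

$$\sup_k\|V_k-1\|_t=O(n^{-1/2})\qquad\text{as }n\to\infty.\tag{7}$$

## 4 Two Inputs: Sign Changes

Let $I=\{1,2\}$ and put

$$\varepsilon_\ell=\|z_1^\ell-z_2^\ell\|_2=2\sin(\theta_\ell/2),\qquad\Delta_\ell=\mathbb E(z_1^\ell z_2^\ell)_-.$$

Checking signs shows that

$$\tfrac12\big[\varphi(x)\varphi(y)+\varphi(-x)\varphi(-y)\big]=xy+(1-ab)(xy)_-.\tag{8}$$

Since $z^\ell$ is symmetric, we obtain the exact recursion

$$\varepsilon_{\ell+1}^2=\varepsilon_\ell^2-2(1-ab)\Delta_\ell.\tag{9}$$

A standard Gaussian pair at angle $\theta$ has $\mathbb E(z_1z_2)_-=J(\theta)$ [CS09]. Define $u,v\in\mathbb R^n$ by $u_j=\varphi(z^\ell_{1,j})/\sqrt n$ and $v_j=\varphi(z^\ell_{2,j})/\sqrt n$, and let $\Theta$ be the angle between them. Given $u$ and $v$, the vector $z^{\ell+1}$ is Gaussian, so

$$\Delta_{\ell+1}=\mathbb E\Lambda_\ell,\qquad\Lambda_\ell=|u||v|J(\Theta),\tag{10}$$

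with $\Lambda_\ell=0$ if either vector vanishes.

We can also compare different initial angles. Give each leaf of the tree an independent copy of $G\cos t+G'\sin t$. The root value $z^\ell(t)$ is then stationary in $t$. Expanding it in Hermite polynomials of the leaves shows that $\mathbb E[z^\ell(0)z^\ell(t)]$ is a power series in $\cos t$ with non-negative coefficients. Viewing $\varepsilon_\ell$ as a function of $\theta_0$, we get

$$\varepsilon_\ell(\theta)\le i\,\varepsilon_\ell(\theta/i)\quad(i\in\mathbb N),\qquad\varepsilon_\ell(\eta)\le\varepsilon_\ell(\theta)\quad\text{if }0\le\eta\le\min(\theta,\pi-\theta).\tag{11}$$

### 4.1 Computing the limit law and $\kappa$

The proofs of Theorems 2 and 3 rest on two propositions, proved in Appendices A.1 and A.2. The first is the main estimate of the paper.

**Proposition 8.** *There are $p>3$ and $r\in(2,3)$ with $m(r)<1$ such that, for all $\ell\ge0$ and $\theta_0\in(0,\theta_*]$,*

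$$\varepsilon_\ell\lesssim\varepsilon_{\ell+1},\qquad\|z_1^\ell-z_2^\ell\|_r\lesssim\varepsilon_\ell,\qquad\|\Lambda_\ell\|_{p/3}\lesssim\varepsilon_\ell^3.$$

*In particular, $\varepsilon_\ell>0$ and $\Delta_\ell\lesssim\varepsilon_\ell^3$.*

**Proposition 9.** *For any finite $I$, any $\lambda\in\mathbb R^I$, any $\ell,k\ge0$ and $r\in(2,3)$,*

$$\Big|\mathbb Ee^{\imath\lambda\cdot z^{\ell+k}}-\mathbb Ee^{-V_k\lambda^TK_\ell\lambda/2}\Big|\le B_r\,m(r)^k\,\mathbb E|\lambda\cdot z^\ell|^r+2|\lambda|\sum_{i=\ell}^{\ell+k-1}\Big(\sum_{\alpha,\beta}\mathbb E(z^i_\alpha z^i_\beta)_-\Big)^{1/2}.$$

To obtain uniformity, we allow $\theta_0\in(0,\theta_*]$ to vary arbitrarily with $L$ in the limits below.

#### 4.1.1 The limit law

**Lemma 10.** *Uniformly in $\theta_0$, we have $\varepsilon_L\to0$ and $\varepsilon_{L+1}/\varepsilon_L\to1$. Moreover,*

$$\big(z_1^L,\ (z_2^L-z_1^L)/\varepsilon_L\big)\Longrightarrow\sqrt V\,(G,G').$$

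*Proof.* First take $\theta_0=\pi/2$. By (9), $\theta_\ell$ decreases to some $\theta_\infty$ and $\Delta_\ell\to0$. In Proposition 9, let $\ell\to\infty$ and then $k\to\infty$, using Lemma 7(i). This shows that $z^\ell$ converges in law to $\sqrt V$ times a Gaussian pair at angle $\theta_\infty$. Fatou's lemma gives $J(\theta_\infty)\le\lim\Delta_\ell=0$, so $\theta_\infty=0$.

For any $\theta_0$, (11) gives $\varepsilon_\ell(\theta_0)\le2\varepsilon_\ell(\theta_0/2)\le2\varepsilon_\ell(\pi/2)\to0$. The ratio tends to $1$ by (9) and $\Delta_\ell\lesssim\varepsilon_\ell^3$.

Now apply Proposition 9 with $\ell=L-k$ to the linear form $\lambda\cdot z=t_1z_1+t_2(z_2-z_1)/\varepsilon_L$. Fix $k$ and let $L\to\infty$. Since $\mathbb E[z_1^\ell(z_2^\ell-z_1^\ell)]=-\varepsilon_\ell^2/2$, we have $\lambda^TK_\ell\lambda\to t_1^2+t_2^2$. By Proposition 8, the second error term is $O(k\varepsilon_L^{1/2})$. The first has upper limit $O(m(r)^k)$, with a constant independent of $k$. Letting $k\to\infty$ completes the proof. $\square$

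#### 4.1.2 Formula for $\kappa$

A Gaussian pair multiplied by $\sqrt V$ has $\mathbb E(z_1z_2)_-=J(\theta)$ exactly. Substituting the limit law into (9) would therefore give the Gaussian constant, which is wrong for the ReLU. The reason is that sign changes occur in a strip of vanishing width, which weak convergence does not resolve. We pass to the limit one layer earlier, in (10).

For $U,D\in\mathbb R^n$, write $D=D^\parallel+D^\perp$ for the decomposition along $U$. Set $\Phi(U,D)=|D^\perp|^3/|U|$, and $\Phi(0,D)=0$.

**Lemma 11.** *Let $U_j=c_jG_j$ and $D_j=c_jG_j'$ for real constants $c_j$. Then $\mathbb E\Phi(U,D)=\sum_jc_j^2$ if at least two $c_j$ are non-zero, and $\mathbb E\Phi(U,D)=0$ otherwise.*

*Proof.* The second case is immediate. For the first, we evaluate a Kac–Rice-type expectation in two ways. Let $g_h$ be the $N(0,h^2)$ density, let $\vec W$ be an independent standard Gaussian vector, and put

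$$E_h=\frac{\sqrt{2\pi}}{\mathbb E|G|^3}\,\mathbb E\big[|\vec W\cdot D|^3g_h(\vec W\cdot U)\big].$$

Given $\vec W$, the two inner products are independent Gaussians of variance $\sigma^2=\sum c_j^2W_j^2$. Hence $E_h=\mathbb E[\sigma^3/\sqrt{\sigma^2+h^2}]\to\sum c_j^2$ as $h\to0$.

Given $U$ and $D$, weighting by $g_h$ changes the variance of $\vec W$ in the direction of $U$ to $h^2/(|U|^2+h^2)$. Hence

$$E_h=\mathbb E\left[\frac1{\sqrt{|U|^2+h^2}}\Big(|D^\perp|^2+\frac{h^2|D^\parallel|^2}{|U|^2+h^2}\Big)^{3/2}\right].$$

The integrand is at most $|D|^3/|U|$, which is integrable because two $c_j$ are non-zero. So $E_h\to\mathbb E\Phi(U,D)$. $\square$

*Proof of Theorem 2.* By Skorokhod's representation, we may assume that the convergence in Lemma 10 holds a.s. for each of the $n$ independent copies. Then $u\to U$ and $(v-u)/\varepsilon_L\to D$, where

$$(U_j,D_j)=\varphi'(G_j)\sqrt{V^{(j)}/n}\ (G_j,G_j').$$

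Here we use that $\varphi$ is linear near the limit point when $V^{(j)}>0$, and that it is Lipschitz when $V^{(j)}=0$.

On $\{U\neq0\}$ we have $\Theta/\varepsilon_L\to|D^\perp|/|U|$, so $\Lambda_L/\varepsilon_L^3\to\Phi(U,D)/(3\pi)$. By Lemma 7(i), $\mathbb P(u=0)\to q^n=\mathbb P(U=0)$. Together with $u\to U$, this gives $\mathbb P(u\ne0,U=0)\to0$. Since $\Lambda_L=0$ when $u=0$, we conclude that $\Lambda_L/\varepsilon_L^3\to\Phi(U,D)/(3\pi)$ in probability. Proposition 8 provides uniform integrability, so the expectations converge.

Changing the sign of a pair $(U_j,D_j)$ does not affect $\Phi$. As in Lemma 6, we may therefore replace $\varphi'(G_j)$ by an independent $\xi_j$. Apply Lemma 11 conditionally on $c_j=\xi_j\sqrt{V^{(j)}/n}$:

$$\mathbb E\Phi(U,D)=\sum_j\mathbb E[c_j^2]\ \mathbb P(c_i\ne0\text{ for some }i\ne j)=1-q^{n-1}.$$

Thus $\Delta_{L+1}/\varepsilon_L^3\to(1-q^{n-1})/(3\pi)$ uniformly in $\theta_0$. By (9) and Lemma 10,

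$$\frac1{\varepsilon_{L+1}}-\frac1{\varepsilon_L}=\frac{2(1-ab)\Delta_L}{\varepsilon_L\varepsilon_{L+1}(\varepsilon_L+\varepsilon_{L+1})}\longrightarrow\kappa.$$

Since $1/\theta_L-1/\varepsilon_L=O(\varepsilon_L)$, this proves (3). If $b\ne0$, then $q=0$. For the ReLU, $2q=1+q^n$ gives $1-q^{n-1}=(1-q)/q$, and hence (4). $\square$

The factor $1-q^{n-1}$ has a simple meaning. A ReLU neuron with only one active input cannot take opposite signs on the two data points, so it contributes nothing to $\Delta_\ell$.

*Proof of Theorem 3.* Theorem 2 applies to each pair of inputs and gives $\kappa L\|z^L_\alpha-z^L_\beta\|_2\to1$ for $\alpha\ne\beta$. By polarisation, the covariance of the rescaled vector tends to $K$. Now repeat the last paragraph of the proof of Lemma 10 for an arbitrary linear form in that vector, using Proposition 8 for each pair.

The limit has characteristic function $\mathbb Ee^{-V\lambda^TK\lambda/2}$. The variable $V$ is an average of $n$ independent copies of $\xi^2W^2V$, so (7) gives

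$$\mathbb E(V-1)^2=\frac{c_4\mathbb EV^2-1}n=\frac{c_4-1}n+O(n^{-2}),$$

while the third and fourth central moments are $O(n^{-2})$. Taylor expansion at $V=1$ gives the stated formula. $\square$

## 5 Conclusion

In the iteration (1), the $1/n$ corrections do not accumulate with depth. They leave a cascade factor in the distribution, but no power of $1/n$ in the rate at which inputs align. That rate changes only through neurons that output exactly zero. We have not treated $n\le n_c$, and we do not expect the width exponent in Theorem 5 to be optimal. It would also be interesting to find the second term in the expansion of $1/\theta_L$.

## A Proofs

### A.1 Proof of Proposition 8

The following lemma reduces the problem to finding a suitable distance $y_\ell$ between $z_1^\ell$ and $z_2^\ell$.

**Lemma 12.** *Suppose that $y_\ell=y_\ell(\theta_0)\ge0$ satisfies $y_\ell(\theta)\le i\,y_\ell(\theta/i)$ for $i\in\mathbb N$. Suppose also that, for some $B$ and $\rho\in(0,1)$,*

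$$y_\ell\le B\sum_{j=0}^\ell\rho^{2(\ell-j)}\varepsilon_j,\qquad\Delta_{\ell+1}\le By_\ell^3\tag{12}$$

*for all $\ell$ and $\theta_0\le\theta_*$. Then $y_\ell\lesssim\varepsilon_\ell\lesssim\varepsilon_{\ell+1}$, with constants depending only on $B,\rho,\theta_*$.*

*Proof.* Suppose that $\varepsilon_{j+1}\ge\rho\varepsilon_j$ for all $j<\ell$. Then $y_j\le B\varepsilon_j/(1-\rho)$ for $j\le\ell$, and so $\Delta_\ell\le B'\varepsilon_\ell^3$ with $B'=B'(B,\rho)$. For $\ell=0$, this last bound follows from $\Delta_0=J(\theta_0)$. By (9),

$$\varepsilon_{\ell+1}^2\ge(1-4B'\theta_0)\,\varepsilon_\ell^2.$$

Induction proves the lemma for $\theta_0\le\eta:=(1-\rho^2)/(4B')$.

Fix $i$ with $\pi/i\le\min(\eta,\pi-\theta_*)$. By (11), $\varepsilon_\ell(\theta_0/i)\le\varepsilon_\ell(\theta_0)\le i\,\varepsilon_\ell(\theta_0/i)$. Both bounds therefore pass from $\theta_0/i$ to $\theta_0$. $\square$

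We also need a deterministic bound. Let $R_j=\max(|u_j|,|v_j|)$. We have $J(\Theta)\le\Theta^3/(3\pi)$ and $|u-v|\ge(|u|+|v|)\sin(\Theta/2)$. Hence, almost surely,

$$\Lambda_\ell\lesssim|u-v|^3\,Q,\qquad Q=\frac{1\{\text{at least two }R_j\text{ are non-zero}\}}{|u|+|v|},\tag{13}$$

where $Q=0$ off the indicated event. To justify the indicator, note that if $b\ne0$ all $R_j$ are a.s. non-zero. If $b=0$ and at most one $R_j$ is non-zero, then $u$ and $v$ are non-negative multiples of one basis vector, so $\Lambda_\ell=0$.

**Step 1: the distance.** Take $\gamma$ slightly above $2/3$ and $p\in(3,1/(1-\gamma))$. Put $r=p\gamma$ and $s=p(1-\gamma)<1$. As $\gamma\downarrow2/3$, we have $p\to3$ and $r\downarrow2$. We may therefore assume

$$p<4,\qquad 2<r<3,\qquad m(r)<1,\qquad(3\gamma-2)p/3\le\delta,$$

with $\delta$ from Lemma 7(ii). Define

$$\psi(x)=\operatorname{sgn}(x)|x|^\gamma,\qquad Y=|\psi(z_1^\ell)-\psi(z_2^\ell)|,\qquad y_\ell=\|Y\|_p.$$

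The function $\psi$ magnifies differences near zero, where sign changes occur. Stationarity of $z^\ell(t)$ gives $y_\ell(\theta)\le i\,y_\ell(\theta/i)$. For real $x,x'$ with $M=\max(|x|,|x'|)$, we have the elementary bounds

$$\tfrac12|x-x'|\le M^{1-\gamma}|\psi(x)-\psi(x')|\le2|x-x'|.\tag{14}$$

Take $M=\max(|z_1^\ell|,|z_2^\ell|)$. Hölder's inequality and Lemma 7(i) give

$$\|z_1^\ell-z_2^\ell\|_r\le2y_\ell\|M\|_r^{1-\gamma}\lesssim y_\ell.\tag{15}$$

The map $\psi\circ\varphi\circ\psi^{-1}$ is Lipschitz, so (14) also gives $|u_j-v_j|\lesssim Y_jR_j^{1-\gamma}$, where $Y_j$ is the $j$th copy of $Y$. Moreover, $|u|+|v|\ge R_j^{3-3\gamma}R_i^{3\gamma-2}$ for all $i,j$. By (13),

$$\Lambda_\ell\lesssim\sum_{i\ne j}Y_j^3\,R_i^{-(3\gamma-2)}1_{\{R_i>0\}}.$$

The variables $Y_j$ and $R_i$ are independent. A non-zero $R_i$ is at least a constant multiple of some non-zero $|z^\ell_{\alpha,i}|$. Lemma 7(ii) therefore gives

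$$\|\Lambda_\ell\|_{p/3}\lesssim y_\ell^3.\tag{16}$$

By (15), (16) and Lemma 12, it remains to prove the first inequality in (12).

**Step 2: exact linearisation along a path.** Join $z_1^\ell$ to $z_2^\ell$ by

$$x(t)=\psi^{-1}\big((1-t)\psi(z_1^\ell)+t\psi(z_2^\ell)\big),\qquad0\le t\le1.$$

This path is $C^1$ and symmetric in law, and $\gamma|\dot x|=|x|^{1-\gamma}Y$. In particular, $\dot x=0$ whenever $x=0$. Place independent copies $x_w(t)$ at the leaves $w$ of a tree network of depth $k\ge1$, and let $X(t)$ be the root value. Then $X$ is Lipschitz, and $(X(0),X(1))$ has law $\mu_{\ell+k}$.

We claim that for each fixed $t\in(0,1)$, $X$ is a.s. differentiable at $t$, that $\dot X=0$ a.s. on $\{X=0\}$, and that

$$(X,\dot X)\overset d=\sum_{|w|=k}T_w\,(x_w,\dot x_w).\tag{17}$$

Suppose this holds at some depth. Then $\varphi(X(\cdot))$ is a.s. differentiable at $t$, with value and derivative $\varphi'(X)(X,\dot X)$. Lemma 6, with $h$ the first coordinate, gives (17) at the next depth. The vanishing property is inherited, because $\sum_jW_j\xi_jX_j=0$ a.s. forces every $\xi_jX_j=0$. The claim follows by induction from depth $0$.

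For any Lipschitz path,

$$|\psi(X(1))-\psi(X(0))|\le\gamma\int_0^1|X|^{\gamma-1}|\dot X|\,1_{\{X\ne0\}}\,dt.$$

To see this, replace $\psi'(x)$ by $\min(\gamma|x|^{\gamma-1},i|x|)$, apply the chain rule, and let $i\to\infty$. Jensen's inequality now gives

$$y_{\ell+k}^p\le\gamma^p\int_0^1\mathbb E\big[|X|^{-s}|\dot X|^p;\,X\ne0\big]\,dt.\tag{18}$$

The same bound for the path $G\cos(t\theta_0)+G'\sin(t\theta_0)$ shows that $y_0\lesssim\theta_0\lesssim\varepsilon_0$, since $s<1$.

**Step 3: contraction.** Write $T_w=S_wW_w$, where $W_w$ is the Gaussian weight on the edge ending at $w$. Given everything except these weights, the right side of (17) is a centred Gaussian pair with variances

$$\sigma_0^2=\sum S_w^2x_w^2,\qquad\sigma_1^2=\sum S_w^2\dot x_w^2.$$

Since $s<1$, Hölder's inequality bounds the conditional expectation in (18) by a constant times $\sigma_0^{-s}\sigma_1^p1_{\{\sigma_0>0\}}$, whatever the correlation. Since $|S_wx_w|\le\sigma_0$,

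$$\gamma^2\sigma_1^2=\sum|S_w|^{2\gamma}|S_wx_w|^{2-2\gamma}Y_w^2\le\sigma_0^{2-2\gamma}\sum|S_w|^{2\gamma}Y_w^2.$$

The powers of $\sigma_0$ cancel. Apply (5) with exponent $p/2$, conditionally on the $S_w$, and use $\mathbb E\sum|S_w|^r=m(r)^k/\mathbb E|W|^r$. This yields

$$y_{\ell+k}^p\le B\,\mathbb E\Big(\sum|S_w|^{2\gamma}Y_w^2\Big)^{p/2}\le B'm(r)^ky_\ell^p+B_k''\|Y\|_2^p,\tag{19}$$

where $B$ and $B'$ do not depend on $k$. Taking $k=1$ shows that $y_{\ell+1}\lesssim y_\ell$.

For $h>0$, split according to whether $0<M<h$ or $M\ge h$. Hölder's inequality, Lemma 7(ii) and (14) give

$$\|Y\|_2\lesssim h^{\delta(1/2-1/p)}y_\ell+h^{\gamma-1}\varepsilon_\ell.$$

Choose $k$ large and then $h$ small. Then (19) gives $y_{\ell+k}\le\frac12y_\ell+O(\varepsilon_\ell)$. Together with $y_j\lesssim\varepsilon_0$ for $j<k$, this proves the first inequality in (12), with $\rho^{2k}=1/2$. $\blacksquare$

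### A.2 Proof of Proposition 9

Let $\mathcal W$ be the quadratic Wasserstein distance. As in the contraction method [Rös92], $\mathcal S$ does not increase $\mathcal W$, because $\mathbb EA=0$ and $n\mathbb EA^2=1$.

Let $h(z)$ be the value of the first coordinate of $z$ having largest modulus. By Lemma 6, $\mathcal S\mu_i$ is the law of $n^{-1/2}\sum_jW_j\varphi'(h(z^i_{\cdot,j}))z^i_{\cdot,j}$. We have

$$|\varphi(z_\alpha)-\varphi'(h(z))z_\alpha|^2=(a-b)^2z_\alpha^2\,1_{\{z_\alpha h(z)<0\}}\le4\,(z_\alpha h(z))_-.$$

Comparing with (1) gives $\mathcal W(\mu_{i+1},\mathcal S\mu_i)^2\le4\sum_{\alpha,\beta}\mathbb E(z^i_\alpha z^i_\beta)_-$. By the triangle inequality, replacing $\mu_{\ell+k}$ by $\mathcal S^k\mu_\ell$ changes the characteristic function by at most the second error term.

For the centred variable $X=\lambda\cdot z^\ell$, Taylor's theorem gives

$$\big|\mathbb Ee^{\imath tX}-e^{-t^2\mathbb EX^2/2}\big|\le B_r|t|^r\,\mathbb E|X|^r.$$

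Condition on the $T_v$ and apply this with $t=T_v$ to each factor of the characteristic function of $\sum T_vX_v$. All factors have modulus at most $1$, so the errors add. Since $\mathbb E\sum|T_v|^r=m(r)^k$, this gives the first error term. $\blacksquare$

### A.3 Proof of Theorem 4

Here $n$ is large, and all constants are independent of $n$.

**Step 1: uniform bounds.** We apply Lemma 12 with $y_\ell=\|z_1^\ell-z_2^\ell\|_{24}$. Given $u$ and $v$, the next difference is Gaussian with variance $|u-v|^2$. This variance is an average of $n$ iid variables with mean $\varepsilon_{\ell+1}^2$. By (6),

$$y_{\ell+1}^2\lesssim\varepsilon_{\ell+1}^2+n^{-1/2}y_\ell^2.$$

As $y_0\lesssim\varepsilon_0$, the first inequality in (12) holds with $\rho=1/2$.

By (7), $\mathbb P(|\varphi(z_1^\ell)|\ge1/2)$ is bounded below. By Hoeffding's inequality, there is $c>0$ such that the sum of any fixed $n-2$ of the $u_j^2$ is less than $c$ with probability at most $e^{-cn}$.

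Put $\omega_\ell=\mathbb E[|z_1^\ell|^{-3/4};z_1^\ell\ne0]$. On $\{0<|u|^2<c\}$, bound $|u|$ below by the modulus of a non-zero coordinate, and use the independence of the other coordinates. This gives

$$\omega_{\ell+1}\lesssim\mathbb E[|u|^{-3/4};u\ne0]\lesssim1+n^2e^{-cn}\omega_\ell,$$

so $\omega_\ell\lesssim1$. The same argument with $|u|+|v|\ge\sqrt{R_iR_j}$ gives $\mathbb EQ^{3/2}\lesssim1+n^3e^{-cn}\omega_\ell^2\lesssim1$. By (13) and the inequalities of Hölder and Minkowski,

$$\|\Lambda_\ell\|_{6/5}\lesssim\big\||u-v|\big\|_{18}^3\,\|Q\|_{3/2}\lesssim y_\ell^3.$$

Lemma 12 now gives $y_\ell\lesssim\varepsilon_{\ell+1}$, and hence $\|\Lambda_\ell\|_{6/5}\lesssim J(\theta_{\ell+1})$.

**Step 2: relative error in one layer.** Write $\theta=\theta_{\ell+1}$, and let $\Gamma$ be the Gram matrix of

$$\frac{u+v}{2\cos(\theta/2)}\qquad\text{and}\qquad\frac{u-v}{2\sin(\theta/2)}.$$

It is an average of $n$ iid matrices with mean $\mathrm{Id}$. By Step 1, (6) and (7), $\|\Gamma-\mathrm{Id}\|_{12}\lesssim n^{-1/2}$. A direct computation gives

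$$|u||v|e^{\imath\Theta}=\cos^2(\theta/2)\,\Gamma_{11}-\sin^2(\theta/2)\,\Gamma_{22}+\imath\sin\theta\sqrt{\det\Gamma}.$$

Thus $|u||v|$ and $\Theta/\theta$ are smooth functions of $(\theta,\Gamma)\in[0,\theta_*]\times\mathcal N$, for a fixed small closed neighbourhood $\mathcal N$ of $\mathrm{Id}$. The same holds for $\Lambda_\ell/J(\theta)$, because $J(x)/x^3$ is smooth and positive on $[0,\pi]$. This ratio equals $1$ at $\Gamma=\mathrm{Id}$.

Its first-order Taylor polynomial in $\Gamma$ therefore has expectation $1$. The remainder is at most a constant times

$$|\Gamma-\mathrm{Id}|^2+\frac{\Lambda_\ell}{J(\theta)}1_{\{\Gamma\notin\mathcal N\}}.$$

Since $\mathbb P(\Gamma\notin\mathcal N)\lesssim n^{-6}$, Hölder's inequality bounds its expectation by $O(1/n)$. Hence $\Delta_\ell=\tau_\ell J(\theta_\ell)$ for all $\ell$, with $|\tau_\ell-1|\lesssim1/n$.

**Step 3: summing the errors.** By (9), $1/\varepsilon_{\ell+1}-1/\varepsilon_\ell=f(\varepsilon_\ell,\tau_\ell)$, where

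$$f(\varepsilon,\tau)=\frac1\varepsilon\left[\Big(1-\frac{2(1-ab)\,\tau J(\theta)}{\varepsilon^2}\Big)^{-1/2}-1\right],\qquad\varepsilon=2\sin(\theta/2).$$

The Gaussian prediction satisfies the same recursion with $\tau=1$, and it sends angles in $(0,\pi)$ to positive angles. So $f$ extends to a smooth positive function for $\theta\in[0,\theta_*]$ and $\tau$ near $1$. In particular, $\varepsilon_\ell$ and $\varepsilon_\ell^{\rm G}$ are both $O(1/(\ell+1))$.

The error $d_\ell=|1/\varepsilon_\ell-1/\varepsilon_\ell^{\rm G}|$ therefore satisfies

$$d_{\ell+1}\le\big(1+O((\ell+1)^{-2})\big)d_\ell+O(1/n),\qquad d_0=0.$$

It follows that $d_L\lesssim L/n$, and so $|\varepsilon_L/\varepsilon_L^{\rm G}-1|=\varepsilon_Ld_L\lesssim1/n$. Finally, $\log\theta$ is a Lipschitz function of $\log\varepsilon$ for $\theta\in(0,\theta_*]$. $\blacksquare$

### A.4 Proof of Theorem 5

We use the following case of [FG15, Theorem 1]. If $2<r<4$ and $\hat\nu$ is the empirical measure of $N$ independent samples from a law $\nu$ on $\mathbb R^2$, then

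$$\mathbb E\,\mathcal W(\hat\nu,\nu)^2\le B_r\Big(\int|x|^r\,d\nu\Big)^{2/r}N^{-(r-2)/r}.\tag{20}$$

Let $\hat\mu_\ell$ be the empirical measure of layer $\ell$. Given the earlier layers, layer $\ell$ is an iid sample from the symmetric law $\nu_\ell=\mathcal T\hat\mu_{\ell-1}$, with $\nu_0=\mu_0$. Put $e_\ell=\mathcal W(\hat\mu_\ell,\nu_\ell)$.

The map $\mathcal T$ is $\sqrt2$-Lipschitz for $\mathcal W$. On symmetric laws it is $1$-Lipschitz: an optimal coupling can be made jointly symmetric, and then (8) gives $\mathbb E|\varphi(X)-\varphi(X')|^2\le\mathbb E|X-X'|^2$. Hence

$$\mathcal W(\nu_{\ell+1},\mu_{\ell+1})\le\sqrt2\,e_\ell+\mathcal W(\nu_\ell,\mu_\ell),\qquad\text{and so}\qquad\mathcal W(\hat\mu_\ell,\mu_\ell)\le\sqrt2\sum_{j\le\ell}e_j.\tag{21}$$

Let $\mathcal E_\ell=\{\sum_{j<\ell}e_j\le1\}$, an event determined by the layers before $\ell$. Let $M_\ell=\int(|x_1|^r+|x_2|^r)\,d\nu_\ell$. On $\mathcal E_{\ell+1}$, the second moments of $\hat\mu_\ell$ are bounded, by (21). On that event, (5) gives

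$$M_{\ell+1}\le n^{1-r/2}\,\mathbb E|W|^r\int\big(|\varphi(x_1)|^r+|\varphi(x_2)|^r\big)\,d\hat\mu_\ell+O(1).$$

Using $\mathcal E_{\ell+1}\subset\mathcal E_\ell$ and the symmetry of $\nu_\ell$, we obtain

$$\mathbb E[M_{\ell+1};\mathcal E_{\ell+1}]\le m(r)\,\mathbb E[M_\ell;\mathcal E_\ell]+O(1).$$

These expectations are therefore bounded, and (20) gives

$$\mathbb E\sum_{\ell\le L}e_\ell1_{\mathcal E_\ell}\lesssim LN^{-(r-2)/(2r)}=o(1/L).$$

When the sum on the left is at most $1$, induction shows that all its indicators equal $1$. By (21), $L\,\mathcal W(\hat\mu_L,\mu_L)\to0$ in probability.

After division by $\sqrt N$, the two vectors at layer $L$ thus have lengths $1+o(1/L)$ and distance $\varepsilon_L+o(1/L)$, in probability. Theorem 2 gives $L\hat\theta_L\to1/\kappa$.

For $n\ge6$ we have $m(4)\le6/n\le1$. Strict convexity then gives $m(r)<1$ for all $r\in(2,4)$, and $4r/(r-2)<9$ for $r>3.6$. $\blacksquare$
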